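# The cost of guaranteed coverage in three-class ROC analysis

Claude

*Autonomous unpublished manuscript*

## Summary

A central quantity in three-class ROC analysis is the probability of recognizing the intermediate stage of a disease when the other two true class fractions are fixed. The usual intervals for it are justified asymptotically, under smoothness conditions. This article determines what is lost by requiring nominal coverage for all distributions and all sample sizes. For two-sided intervals nothing is lost relative to the Wald interval: a distribution-free interval is constructed that, for smooth populations and large samples, is shorter on average than the Wald interval with known variance. For one-sided limits a loss is unavoidable, and its minimax relative size is of exact order $n^{-1/3}(\log n)^{-1/6}$. A simple empirical likelihood interval, valid at every sample size and efficient to first order, is also given.

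*Key words:* Diagnostic test; Distribution-free inference; Empirical likelihood; ROC surface; Second-order efficiency.

## 1. Introduction

A confidence interval should cover as often as it claims and be as short as the data allow. In nonparametric problems these aims are usually met by different methods. Normal and empirical likelihood (EL) approximations give short intervals with approximate coverage, while order statistics give guaranteed coverage with longer intervals.

Consider a diagnostic test whose results have distribution functions $F_1,F_2,F_3$ in three ordered disease classes. Thresholds $x_1<x_2$ produce the true class fractions (TCFs)
$$F_1(x_1),\qquad F_2(x_2)-F_2(x_1),\qquad 1-F_3(x_2).$$
If the first and third are required to equal $\theta_1$ and $\theta_3$, the thresholds are $t_1=F_1^{-1}(\theta_1)$ and $t_2=F_3^{-1}(1-\theta_3)$. The remaining fraction,
$$\theta_2=F_2(t_2)-F_2(t_1),$$
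is the height of the ROC surface, also called the sensitivity to the early stage.

Many intervals for $\theta_2$ are available. Dong and others (2011) used generalized pivots and the bootstrap. Dong and Tian (2015), Rahman and Zhao (2022) and Hai and others (2023) used estimated, profile and influence-function versions of the EL. To, Adimari and Chiogna (2023) obtained an interval from a three-sample EL and compared seven methods by simulation. For normal mixtures with 100 subjects per class, four of the seven nominal 95% intervals covered between 89.1% and 90.5% of the time. Refined analyses of coverage, such as Hall and others (2004) for ROC curves and Calonico and others (2022) for regression, also rest on smoothness.

Guaranteed coverage can be had by projecting a joint confidence region, as Hilgers (1991) did for ROC curves and Chernozhukov and others (2009) for quantile regression. The loss then persists in large samples. Projecting the 95% region of To and others, which has three degrees of freedom, lengthens the interval by about 43%. Romano and Wolf (2000) reconciled validity with first-order efficiency for a bounded mean. Here there is a further obstacle, because $\theta_2$ depends on features of the distributions too narrow to be detected.

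This paper removes the first-order loss and identifies what remains. Relative to the normal benchmark with known variance, a distribution-free two-sided interval can be *shorter* by a fraction of order $n^{-1/3}$. A distribution-free one-sided limit must be *worse*, in the minimax sense, by a fraction of order $n^{-1/3}(\log n)^{-1/6}$, and this order is attained.

Several tools are borrowed. Section 2.2 adapts the treatment of nuisance parameters in Berger and Boos (1994) and Andrews (2018). The variance saved by smoothing a distribution function is classical (Azzalini, 1981). So are deconvolution kernels (Stefanski and Carroll, 1990), estimation of squared bias in honest confidence sets (Robins and van der Vaart, 2006) and lower bounds by mixtures (Ingster and Suslina, 2003). The different effects of bias on one-sided and two-sided inference are studied by Armstrong and Kolesár (2018).

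Section 2 presents the procedures and theorems, and Section 3 discusses their scope. The proofs are in the Supplementary Materials.

## 2. The proposal

### 2.1 Setting and benchmarks

Independent random samples of sizes $n_d$ are drawn from $F_d$, with empirical distribution functions $\hat F_d$. Put $n=n_1+n_2+n_3$ and $\rho_d=n_d/n$. Fix $\theta_1,\theta_3\in(0,1)$, $\alpha\in(0,1/2)$ and a constant $L$, and assume $\rho_d\ge1/L$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

With left-continuous inverses, $\theta_2\in[-1,1]$ is defined for every triple $F=(F_1,F_2,F_3)$. An interval, or an upper limit, is **distribution-free** if it covers $\theta_2$ with probability at least $1-\alpha$ for every $F$.

Let $\mathcal P=\{(1,1),(2,1),(2,2),(3,2)\}$ list the relevant class–threshold pairs. Precision is measured on the class $\mathcal F_L$ of triples with $t_2-t_1\ge2/L$ such that, for $(d,j)\in\mathcal P$, $F_d$ has a density on $[t_j-1/L,t_j+1/L]$ satisfying
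$$1/L\le f_d\le L,\qquad |f_d'|\le L,\qquad |f_d''|\le L .$$
With $f_{dj}=f_d(t_j)$, define
$$r=\Big(\frac{f_{21}}{f_{11}},\,1,\,\frac{f_{22}}{f_{32}}\Big)^{\!\top},\qquad s_d^2=\frac{\theta_d(1-\theta_d)}{\rho_d},\qquad \sigma^2=\sum_d r_d^2s_d^2,$$
$$(c_{11},c_{21},c_{22},c_{32})=(r_1,-1,1,-r_3),\qquad v=\sum_{\mathcal P}\frac{c_{dj}^2f_{dj}}{\rho_d}. \tag{2.1}$$
Note that $\sum_d c_{dj}f_{dj}=0$ for each $j$.

Let $\hat t_j$ and $\hat\theta_2$ be the plug-in estimators. The asymptotic variance of $\hat\theta_2$ is $\sigma^2/n$. For an exactly normal estimator with this known variance, the Wald interval has length $2z_{\alpha/2}\sigma/\sqrt n$, and the Wald upper limit $U$ has expected excess
$$E(U-\theta_2)_+=e_\alpha\sigma/\sqrt n,\qquad e_\alpha=\int_0^\infty\Phi(z_\alpha-x)\,dx .$$
These are the two benchmarks.

For a bandwidth $h$, put $\hat f_{dj}=\{\hat F_d(\hat t_j+h)-\hat F_d(\hat t_j-h)\}/(2h)$. A hat on a function of the $f_{dj}$ and $\theta_2$ denotes substitution of these estimates.

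### 2.2 An exact interval from the three-sample empirical likelihood

Set aside $\lfloor n_d/\log n\rfloor$ observations from each class. From them compute an estimate $\tilde r$ of $r$ as above, with $h$ equal to their total number raised to the power $-1/3$. A zero or undefined component is set to 1.

Let $\hat p(x)$ be the vector of empirical TCFs at thresholds $x$ in the remaining samples, of sizes $n_d'$. For $\vartheta=(\theta_1,\theta,\theta_3)^\top$, let $\ell(\vartheta;x)$ be the sum of the three binomial deviances of $\hat p_d(x)$ from $\vartheta_d$. This is the EL statistic of To and others (2023), extended by $0\log0=0$. Define
$$\ell^\dagger(\theta;x)=\frac{[\tilde r^\top\{\hat p(x)-\vartheta\}]^2}{\sum_d\tilde r_d^2\vartheta_d(1-\vartheta_d)/n_d'}+\frac{\ell(\vartheta;x)}{\log n}.$$
Let $q(\theta)$ be the exact $1-\alpha$ quantile of this expression when $\tilde r$ is fixed and the $n_d'\hat p_d$ are independent $\mathrm{Bin}(n_d',\vartheta_d)$ variables. Let $\mathcal R_\alpha$ be the convex hull of the $\theta\in[0,1]$ for which $\ell^\dagger(\theta;x)\le q(\theta)$ for some $x_1<x_2$.

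**Theorem 2.1.** If $F_1,F_3$ are continuous and $t_1<t_2$, then $\Pr(\theta_2\in\mathcal R_\alpha)\ge1-\alpha$ for all sample sizes. If $F\in\mathcal F_L$, the length of $\mathcal R_\alpha$ is at most $\{2z_{\alpha/2}+o_p(1)\}\sigma/\sqrt n$.

The proof is in Section B. Any cost of guaranteed coverage therefore lies beyond the first order.

### 2.3 Confidence intervals for TCF₂

The next two procedures begin by checking that the data look locally linear. Say that a triple $G$ of distribution functions has property $S(w,\Lambda,\epsilon)$ if $\theta_2(G)\in[\epsilon,1-\epsilon]$ and, for each $(d,j)\in\mathcal P$, some $f\in[1/L,L]$ satisfies
$$|G_d(x)-G_d(x')-f(x-x')|\le\Lambda\big\{(|x-x'|/n)^{1/2}+1/n\big\} \tag{2.2}$$
for all $x,x'$ within $wn^{-1/3}$ of $t_j(G)$.

The data *pass the screen* if $\hat F$ has property $S(3,\log^3n,L^{-2})$. If they do not, or if $n$ is below a constant $n_0$, the procedures report $[-1,1]$. All endpoints are truncated to this range. The constants $n_0,a_1,a_2,A$ depend only on $L,\alpha,\theta_1,\theta_3$.

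When the data pass, the two-sided interval is obtained as follows.

1. Take $h=a_1n^{-1/3}$. Let $\bar p(x)$ be the TCFs computed from $\bar F_d(\cdot)=(2h)^{-1}\int_{-h}^h\hat F_d(\cdot+y)\,dy$.
2. Put $T=\bar p_2(\hat t)+\hat r_1\{\bar p_1(\hat t)-\theta_1\}+\hat r_3\{\bar p_3(\hat t)-\theta_3\}$ and $\Delta=\sqrt n\,(T-\hat\theta_2)$.
3. Report
$$\mathcal I_\alpha=T\pm\frac{z_{\alpha/2}}{\sqrt n}\Big(\hat\sigma^2+\Delta^2-\frac{\hat vh}{2}+n^{-2/5}\Big)_+^{1/2}. \tag{2.3}$$

**Theorem 2.2.** For sufficiently small $a_1$ and large $n_0$, $\mathcal I_\alpha$ is distribution-free. Uniformly on $\mathcal F_L$, its coverage is $1-\alpha+O(n^{-2/5})$ and, for some $c>0$ and all $n\ge n_0$,
$$E|\mathcal I_\alpha|\le\frac{2z_{\alpha/2}\,\sigma}{\sqrt n}\big(1-cn^{-1/3}\big).$$

The proof is in Section C.

### 2.4 One-sided confidence limits for TCF₂

Bias enters two-sided coverage through its square, which $\Delta^2$ estimates. It enters one-sided coverage linearly, so a different construction is needed. Put
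$$\delta=\delta_n=n^{-1/3}(\log n)^{-1/6}.$$

Fix a function $k$ whose Fourier transform $\hat k$ is real, even, infinitely differentiable, equal to 1 on $[-1/2,1/2]$ and zero outside $[-1,1]$. Put $\omega_l=2^la_2\sqrt{\log n}$, and let $J$ be the first index with $\omega_J\ge n^{1/5}$. Define
$$k_l(u)=\omega_lk(\omega_lu),\qquad \kappa_l=k_{l+1}-k_l,\qquad K(u)=\int_{-\infty}^u\{2k(2y)-k(y)\}\,dy .$$
The functions $k$ and $K$ decrease rapidly, and convolution with $\kappa_l$ annihilates affine functions. With $\psi(u)=(1+u^2)^{-5}$, measure the roughness of a function $g$ near $y$ by
$$Q_y(g)=\sum_{l=0}^{J-1}(l+1)^2\omega_l\int\psi(u-y)\{(\kappa_l*g)(u)\}^2du .$$

Let $Z_d\sim N(0,s_d^2)$ be independent, and put $W_1=-Z_1/f_{11}$ and $W_2=Z_3/f_{32}$. Let $m_j$ and $\tau_j^2$ be the mean and variance of $W_j$ given $r^\top Z=-z_\alpha\sigma$. The deconvolution kernel
$$D_j(u)=\frac1{2\pi}\int\hat k(\xi/\omega_0)\exp\{-i\xi(u+m_j)+\tau_j^2\xi^2/2\}\,d\xi$$
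gives $k_0$ when convolved with $N(m_j,\tau_j^2)$. When the data pass the screen, proceed as follows.

1. Take $h=n^{-2/5}$. For $|u|\le\sqrt n\,h$, put $\Gamma_{dj}(u)=\sqrt n\{\hat F_d(\hat t_j+u/\sqrt n)-\hat F_d(\hat t_j)\}-\hat f_{dj}u$. Elsewhere put $\Gamma_{dj}=0$.
2. Put $\hat Q_{dj}=Q_0(\Gamma_{dj})-b_n\hat f_{dj}/\rho_d$, where $b_n=n^{-1/2}\int K^2\int\psi\,\sum_{l<J}(l+1)^2$.
3. Report
$$U_\alpha=\hat\theta_2+\frac1{\sqrt n}\Big\{z_\alpha\hat\sigma+\sum_{\mathcal P}\hat c_{dj}\int\hat D_j\Gamma_{dj}+\frac1\delta\sum_{\mathcal P}\hat Q_{dj}+A\delta\Big\}. \tag{2.4}$$

**Theorem 2.3.** For sufficiently small $a_2$ and large $A$ and $n_0$, $U_\alpha$ is distribution-free, and for some $C$ and all $n\ge n_0$,
$$\sup_{F\in\mathcal F_L}\frac{\sqrt n}{\sigma}E_F(U_\alpha-\theta_2)_+\le e_\alpha+C\delta_n .$$

The proof is in Section D. Informally, deconvolution removes the slowly varying part of the bias. The rest is at most a multiple of $Q^{1/2}\le Q/\delta+\delta$, where $Q$ is the population roughness. The estimate of $Q/\delta$ has variance of order $(n\delta^2\sqrt{\log n})^{-1}$, and equating this to $\delta$ gives the rate. No other procedure has a better rate.

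**Theorem 2.4.** Suppose that $\mathcal F_{L/2}$ is nonempty. There is $c>0$ such that, for all large $n$, every distribution-free upper limit $U$, randomized or not, satisfies
$$\sup_{F\in\mathcal F_L}\frac{\sqrt n}{\sigma}E_F(U-\theta_2)_+\ge e_\alpha+c\,\delta_n .$$
The supremum may be restricted to triples whose components are within total variation distance $O(n^{-1/2}\log n)$ of those of any fixed member of $\mathcal F_{L/2}$.

The proof is in Section E. Both theorems hold for lower limits, with signs reversed.

## 3. Discussion

Theorems 2.3 and 2.4 together give
$$\inf_{U\text{ distribution-free}}\ \sup_{F\in\mathcal F_L}\Big\{\frac{\sqrt n}{\sigma}E_F(U-\theta_2)_+-e_\alpha\Big\}\asymp n^{-1/3}(\log n)^{-1/6}.$$
Theorem 2.2 shows that two-sided intervals escape this loss.

**Normal mixtures.** The lower bound persists if validity is required only for finite normal mixtures. Section E can be started from a triple with densities. Its perturbed triples are then total variation limits of normal mixtures, and $\theta_2$ is continuous at them.

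**Moderate samples.** No simulations are reported, and the $n_0$ supplied by the proofs is very large. Procedures (2.3) and (2.4) establish what is attainable. Of the three proposals, only $\mathcal R_\alpha$ is free of unspecified constants.

The optimal constant in the one-sided rate, and the largest possible two-sided saving, remain open.

## Supplementary Materials

An event is *negligible* if its probability is $O(n^{-N})$ for every $N$. The notation $\xi=\tilde O(a_n)$ means that $|\xi|\le a_n(\log n)^C$ outside a negligible event. All bounds are uniform over the triples under consideration, and $n$ is large. Negligible events do not affect the moment bounds below, since the variables involved are polynomially bounded or Gaussian.

The approximation of Komlós, Major and Tusnády (1975), abbreviated KMT, is used in this form: on a suitable probability space, $\sup|\sqrt{n_d}(\hat F_d-F_d)-B_d\circ F_d|=\tilde O(n^{-1/2})$ for independent Brownian bridges $B_d$.

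### A. The screen and local expansions

The Vapnik–Chervonenkis relative deviation inequalities (Boucheron and others, 2005, Theorem 5.1) imply the following. For any $F$, outside a negligible event, every interval $I$ satisfies
$$|\hat F_d(I)-F_d(I)|\le C\log n\Big\{\frac{\min(F_d(I),\hat F_d(I))}{n}\Big\}^{1/2}+\frac{C\log^2n}{n}. \tag{A.1}$$

Call $F$ *tame* if it has property $S(2,\log^5n,L^{-2}/2)$.

Suppose that (A.1) holds and that one of $F,\hat F$ satisfies (2.2) with $\Lambda\le\log^5n$. Its components have jumps $\tilde O(1/n)$ near its thresholds. They rise by at least $\log^2n/(2L\sqrt n)$ over a distance $\log^2n/\sqrt n$ on either side of them. Since $\sup|\hat F_d-F_d|\le C\log n/\sqrt n$, it follows that
$$|\hat t_j-t_j|\le\log^2n/\sqrt n,\qquad \hat\theta_2-\theta_2=\tilde O(n^{-1/2}).$$
Also, (2.2) bounds the mass of a nearby interval $I$ by $C(|I|+\Lambda^2/n)$. So (A.1) transfers (2.2) to the other triple, with $\Lambda$ replaced by $C(\Lambda\log n+\log^2n)$.

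There are two consequences. First, a triple that is not tame passes the screen with negligible probability. Failing the screen only increases coverage, so **validity need only be proved for tame triples, with the screen ignored.** Second, members of $\mathcal F_L$ satisfy (2.2) with $w=4$ and constant $\Lambda$. They are tame, and they fail the screen with negligible probability.

Now let $F$ be tame, let $h\le n^{-1/3}$ be the bandwidth in use, and put $H=\sqrt n\,h$. The windows around $t_1$ and $t_2$ are disjoint, because $\theta_2\ge L^{-2}/2$. In Sections A–D, redefine
$$f_{dj}=\{F_d(t_j+h)-F_d(t_j-h)\}/(2h),$$
together with all quantities built from the $f_{dj}$. On $\mathcal F_L$ this changes them by $O(h^2)$, which is immaterial. Write
$$X_{dj}(u)=\sqrt n\{\hat F_d(t_j+u/\sqrt n)-\hat F_d(t_j)\}-f_{dj}u=g_{dj}(u)+\nu_{dj}(u),$$
where $g_{dj}=EX_{dj}$.

The slope in (2.2) differs from $f_{dj}$ by $\tilde O((nh)^{-1/2})$. Hence each of $X_{dj},g_{dj},\nu_{dj}$ vanishes at zero and has increments
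$$\tilde O\big(n^{-1/4}|u-u'|^{1/2}+n^{-1/2}\big),\qquad |u|,|u'|\le2H. \tag{A.2}$$
Since $\hat u_j=\sqrt n(\hat t_j-t_j)=\tilde O(1)$, this gives
$$\hat f_{dj}=f_{dj}+\zeta_{dj}+\tilde O(n^{-3/4}/h),\qquad \zeta_{dj}=\frac{\nu_{dj}(H)-\nu_{dj}(-H)}{2H}=\tilde O((nh)^{-1/2}). \tag{A.3}$$

Let $\varepsilon_d$ be $\sqrt n$ times the centred empirical TCF of class $d$ at $(t_1,t_2)$. The equations defining the sample quantiles give
$$\varepsilon_1+f_{11}\hat u_1+X_{11}(\hat u_1)=\tilde O(n^{-1/2}),\qquad \varepsilon_3-f_{32}\hat u_2-X_{32}(\hat u_2)=\tilde O(n^{-1/2}). \tag{A.4}$$
Substituting these into the definition of $\hat\theta_2$ yields
$$\sqrt n(\hat\theta_2-\theta_2)=r^\top\varepsilon+\sum_{\mathcal P}c_{dj}X_{dj}(\hat u_j)+\tilde O(n^{-1/2}). \tag{A.5}$$

### B. Proof of Theorem 2.1

At the true thresholds, the three counts are independent binomials with probabilities $\theta_d$, independent of $\tilde r$. This proves the coverage statement.

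The first term of $\ell^\dagger$ has mean one under its reference law. A binomial deviance exceeds $y$ with probability at most $2e^{-y/2}$. Thus $q(\theta)$ is bounded, and every accepted pair $(\theta,x)$ has $\ell\le C\log n$.

For $F\in\mathcal F_L$, Pinsker's inequality and (A.1) then give $x-t=\tilde O(n^{-1/2})$ and $\theta-\theta_2=\tilde O(n^{-1/2})$. By (A.3), $\tilde r-r=\tilde O(n^{-1/3})$. By (A.2) and $\sum_dc_{dj}f_{dj}=0$,
$$\tilde r^\top\{\hat p(x)-\hat p(t)\}=\tilde O(n^{-3/4}).$$
Finally, the Berry–Esseen theorem gives $q(\theta)\to z_{\alpha/2}^2$ uniformly for such $\theta$. All accepted values therefore lie within $\{z_{\alpha/2}+o_p(1)\}\sigma/\sqrt n$ of one point. ∎

### C. Proof of Theorem 2.2

Let $F$ be tame and $z=z_{\alpha/2}$. Put
$$\bar\varepsilon=\sqrt n\{\bar p(t)-E\bar p(t)\},\qquad \mu=\sqrt n\sum_dr_d\{E\bar p_d(t)-\theta_d\},\qquad G=r^\top(\bar\varepsilon-\varepsilon).$$
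By (A.2), $\mu$ and $G$ are $\tilde O(n^{-1/6})$.

Between $t_j$ and $\hat t_j$, the derivative of $\bar F_d$ is $\hat f_{dj}+\tilde O(n^{-5/12})$. Since $\sum_d\hat c_{dj}\hat f_{dj}=0$, and by (A.5),
$$\sqrt n(T-\theta_2)=\hat r^\top\bar\varepsilon+\mu+\tilde O(n^{-5/12}),\qquad \Delta=\mu+G+\tilde O(n^{-1/4}).$$
In particular, $\Delta^2=(\mu+G)^2+\tilde O(n^{-5/12})$.

Smoothing replaces the indicator of $y\le0$ by the ramp $\chi(y)=(1-y)/2$ on $[-1,1]$. On that interval,
$$\int\chi(1-\chi)=\tfrac13,\qquad\int(\chi-1_{y\le0})^2=\tfrac16 .$$
Integration by parts and (A.2) give
$$\operatorname{Var}\bar\varepsilon_d=s_d^2-\frac{h}{3\rho_d}\sum_jf_{dj}+\tilde O(n^{-2/3}),\qquad \operatorname{Var}G=\frac{vh}{6}+\tilde O(n^{-2/3}).$$
Moreover, $\operatorname{Cov}(G,\bar\varepsilon)=O(h)$ and $\operatorname{Cov}(\zeta,\bar\varepsilon)=O(n^{-1/2})$.

By KMT, replace $(\bar\varepsilon,G,\zeta)$ by a Gaussian vector with the same covariance, at an error $\tilde O(n^{-1/2})$. Let $G^\circ,\zeta^\circ$ be the residuals of $G,\zeta$ after regression on $\bar\varepsilon$. Using these residuals changes $(\mu+G)^2$ and $\zeta$ by $\tilde O(n^{-1/2})$.

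Let $r^\circ$ be computed from the slopes $f_{dj}+\zeta^\circ_{dj}$, so that $\hat r=r^\circ+\tilde O(n^{-5/12})$. Given $(G^\circ,\zeta^\circ)$, the variable $r^{\circ\top}\bar\varepsilon$ is exactly centred normal, with variance
$$\sigma_\circ^2=\hat\sigma^2-\hat vh/3+\tilde O(n^{-5/12}).$$
Up to $\tilde O(n^{-5/12})$, the coverage is therefore $E\{\Phi(q-\mu/\sigma_\circ)-\Phi(-q-\mu/\sigma_\circ)\}$, where
$$q=z\Big\{1+\frac{(\mu+G^\circ)^2-vh/6+n^{-2/5}}{\sigma_\circ^2}\Big\}^{1/2}.$$
The integrand is even in its argument $\mu/\sigma_\circ$. Taylor's formula shows that it equals
$$1-\alpha+\frac{z\phi(z)}{\sigma^2}\big\{(\mu+G^\circ)^2-\mu^2-vh/6+n^{-2/5}\big\}+\tilde O(n^{-2/3}).$$
Taking expectations, the coverage is
$$1-\alpha+z\phi(z)\sigma^{-2}n^{-2/5}+\tilde O(n^{-5/12}),$$
which exceeds $1-\alpha$ for large $n$.

By (A.3), $\hat\sigma^2-\sigma^2$ is a linear function of the centred variables $\zeta_{dj}$, up to $\tilde O(n^{-5/12})$. Hence, on $\mathcal F_L$,
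$$E|\mathcal I_\alpha|=\frac{2z\sigma}{\sqrt n}\Big\{1+\frac{\mu^2-vh/3}{2\sigma^2}+O(n^{-2/5})\Big\}.$$
On this class $\mu^2\le Cnh^4=Ca_1^4n^{-1/3}$, whereas $vh\ge ca_1n^{-1/3}$. A small $a_1$ completes the proof. ∎

### D. Proof of Theorem 2.3

Let $F$ be tame and $z=z_\alpha$. Here $H=n^{1/10}$. Extend $X_{dj},g_{dj},\nu_{dj}$ from $[-H,H]$ by their endpoint values, so that (A.2) holds on the whole line. Subscripts are dropped when one pair is considered.

**Step 1: separating the local data.** Let $\mathcal L$ record which observations fall in the relevant windows $(t_j-h,t_j+h]$, and their values. The $\nu_{dj}$ and $\zeta_{dj}$ are $\mathcal L$-measurable.

The variable $\eta_d=E(\varepsilon_d\mid\mathcal L)$ is a normalized sum of independent, bounded, centred terms of variance $O(h)$. Thus $\eta_d=\tilde O(n^{-1/5})$. Given $\mathcal L$, the $\varepsilon_d-\eta_d$ are independent centred and scaled binomials, with variances $s_d^2+\tilde O(h)$.

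Applying KMT conditionally gives independent $Z_d\sim N(0,s_d^2)$, independent of $\mathcal L$, such that
$$\varepsilon_d=Z_d+\eta_d+\tilde O(n^{-2/5}),\qquad \hat u_j=W_j+\tilde O(n^{-1/5}). \tag{D.1}$$
The second relation uses (A.4). Conditional bounds below are for $|Z|\le\log n$, whose complement is negligible.

**Step 2: the linear correction.** Choose $a_2$ so that $a_2^2\tau_j^2\le1/100$ for all tame triples. Integration by parts in the Fourier integral bounds $D_j$, and its first derivatives in $u,m_j,\tau_j^2$, by $C_Nn^{1/100}(1+|u|)^{-N}$ for every $N$. Also $\int D_j=1$ and $\int uD_j=-m_j$.

For $|u|\le3H/4$,
$$\Gamma(u)=X(u+\hat u)-X(\hat u)-(\hat f-f)u. \tag{D.2}$$
Using (A.2), (A.3) and (D.1), we obtain
$$\int\hat D\,\Gamma=\int D(u)X(u+W)\,du-X(\hat u)+m\zeta+\tilde O(n^{-7/20}). \tag{D.3}$$

**Step 3: the quadratic correction.** By (A.2), the convolutions of $X,g,\nu$ with $\kappa_l$ are $\tilde O(n^{-1/4}\omega_l^{-1/2})$. So $Q_y$ of each is $\tilde O(n^{-1/2})$. Since $|\psi'|\le C\psi$, the same is true of its derivative in $y$.

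The affine terms in (D.2) are annihilated by $\kappa_l$, and $\int_{|u|>H/2}\psi=O(n^{-9/10})$. Therefore
$$Q_0(\Gamma)=Q_{\hat u}(X)+\tilde O(n^{-1})=Q_W(X)+\tilde O(n^{-7/10}). \tag{D.4}$$

For fixed $y=O(\log n)$, we claim that
$$EQ_y(\nu)=b_nf/\rho_d+\tilde O(n^{-3/4}),\qquad \operatorname{Var}Q_y(\nu)\le\frac{C}{n\omega_0}\le C'\delta^3. \tag{D.5}$$

Let $V=\sqrt n(Y-t_j)$ for an observation $Y$ from class $d$. Functions of $V$ are set to zero outside the window. Inside it, $V$ has law $n^{-1/2}(f\,du+dg)$. By (A.2), intervals of length $1/\omega_l$ have probability at most $Cn^{-1/2}/\omega_l$.

Put $K_l(u)=K(\omega_lu)$. Then $(\kappa_l*\nu)(u)$ is $\sqrt n$ times the centred sample mean of $K_l(u-V)$. Hence
$$E\,\omega_l\!\int\psi(u-y)(\kappa_l*\nu)^2du=\frac{\omega_l}{\rho_d\sqrt n}\int_{-H}^H(\psi*K_l^2)(u-y)\{f\,du+dg(u)\}+O(n^{-1}).$$
The $du$ term equals $f\int\psi\int K^2/(\rho_d\sqrt n)+O(n^{-1})$. The $dg$ term is $\tilde O(n^{-3/4})$, by integration by parts with the derivative placed on $\psi$. Summing over $l$ proves the first claim.

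For the variance, the same integral is $n/n_d^2$ times a double sum over the sample. Its kernel is the doubly centred version of
$$q_l(x,x')=\omega_l\int\psi(u-y)K_l(u-x)K_l(u-x')\,du,$$
and $|q_l(x,x')|\le C\psi(x-y)(1+\omega_l|x-x'|)^{-2}$. The off-diagonal terms have total variance at most $CEq_l(V,V')^2\le C/(n\omega_l)$. The diagonal terms contribute $O(n^{-3/2})$, which is smaller. Summing standard deviations with weights $(l+1)^2$ proves the second claim.

**Step 4: roughness controls the remaining bias.** The supports of the Fourier transforms give $\kappa_l*g=k_{l+2}*\kappa_l*g$. By Cauchy–Schwarz and $|k(\omega_{l+2}u)|\le C\psi(u)$,
$$\{(\kappa_l*g)(0)\}^2\le C\omega_l\int\psi\,(\kappa_l*g)^2 .$$
Also $(k_J*g)(0)=\tilde O(n^{-7/20})$ by (A.2). Telescoping, and using Cauchy–Schwarz in $l$, gives
$$|(k_0*g)(0)|\le CQ_0(g)^{1/2}+\tilde O(n^{-7/20}). \tag{D.6}$$

**Step 5: coverage.** By (A.3), $\hat\sigma-\sigma$ is linear in $\zeta$ up to $\tilde O(n^{-7/20})$, and $b_n(\hat f-f)=\tilde O(n^{-4/5})$. Combine this with (A.5) and (D.1)–(D.5). The terms $X(\hat u)$ cancel, leaving
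$$\sqrt n(U_\alpha-\theta_2)=r^\top Z+z\sigma+S+\tilde O(n^{-7/20}), \tag{D.7}$$
where $S=S_1+S_2+S_3+A\delta$ and
$$S_1=\sum_{\mathcal P}c_{dj}\int D_j(u)g_{dj}(u+W_j)\,du,\qquad S_2=\frac1\delta\sum_{\mathcal P}Q_{W_j}(g_{dj})\ge0 .$$
The term $S_3$ collects the linear terms in $\eta,\zeta,\nu$ and the terms
$$\delta^{-1}\big[2Q_W(g,\nu)+Q_W(\nu)-E\{Q_W(\nu)\mid W\}\big],$$
where $Q_W(\cdot,\cdot)$ is the associated bilinear form. Thus $E(S_3\mid Z)=0$, and $S$ does not involve $Z_2$.

The linear terms and $S_1$ have conditional second moments $\tilde O(n^{-2/5})$. Also $Q_W(g,\nu)^2\le Q_W(g)Q_W(\nu)$ and $S_2=\tilde O(n^{-1/6})$. Together with (D.5), these facts give
$$E(S^2\mid Z)\le C\delta+\tilde O(n^{-1/6})\,S_2,\qquad E|S|^3=\tilde O(n^{-1/2}). \tag{D.8}$$
For $n\ge n_0(A)$, the constant $C$ does not depend on $A$.

Put $Y=(r_1Z_1+r_3Z_3+z\sigma)/s_2$. Integrating out $Z_2$ in (D.7) shows that the coverage is $E\Phi(Y+S/s_2)+o(\delta)$. By Taylor's formula, this is
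$$1-\alpha+E\Big[\frac{\phi(Y)}{s_2}\Big\{S-\frac{YS^2}{2s_2}\Big\}\Big]+o(\delta).$$

Let $E^*$ denote expectation given $r^\top Z=-z\sigma$. For functions of $(Z_1,Z_3)$, we have $E\{\phi(Y)\,\cdot\,\}/s_2=\phi(z)E^*(\cdot)/\sigma$. By (D.8), the coverage is at least
$$1-\alpha+\frac{\phi(z)}{\sigma}\Big(E^*S_1+\tfrac12E^*S_2+A\delta\Big)-C\delta .$$

By the definition of $D_j$, $E^*S_1=\sum c_{dj}(k_0*g_{dj})(0)$. Since $m_j$ and $\tau_j$ are bounded, $E^*\psi(u-W_j)\ge c\psi(u)$, so $E^*S_2\ge c\delta^{-1}\sum Q_0(g_{dj})$. By (D.6),
$$E^*S_1+\tfrac12E^*S_2\ge\sum_{\mathcal P}\Big\{\frac{c\,Q_0(g_{dj})}{2\delta}-CQ_0(g_{dj})^{1/2}\Big\}-o(\delta)\ge-C'\delta .$$
A large $A$ therefore gives coverage at least $1-\alpha$.

**Step 6: expected excess.** For $F\in\mathcal F_L$, we have $|g(u)|\le Cn^{-1/2}(|u|+u^2)$, and $|g''|\le Cn^{-1/2}$ on $(-H,H)$. Hence $S_1=\tilde O(n^{-49/100})$ and $Q_W(g)=\tilde O(n^{-1})$. Both $E(S\mid Z)$ and $E(S^2\mid Z)$ are then $O(\delta)$.

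The function $x\mapsto E(x+Z_2)_+$ has bounded first and second derivatives. So (D.7) gives
$$\sqrt n\,E(U_\alpha-\theta_2)_+=E(r^\top Z+z\sigma)_++O(\delta)=\sigma e_\alpha+O(\delta).\qquad∎$$

### E. Proof of Theorem 2.4

Fix $F\in\mathcal F_{L/2}$ and use the quantities (2.1) at $F$, with $f_{dj}=f_d(t_j)$. Put $z=z_\alpha$ and $w=n^{-2/5}$. The proof hides a narrow perturbation at a threshold whose location is random.

**Step 1: a smooth family with a moving threshold.** Choose smooth, compactly supported $\chi_1,\chi_2$ with $\int\chi_d\,dF_d=0$, such that $\chi_2$ vanishes near $t_1$ and
$$\int_{-\infty}^{t_1}\chi_1\,dF_1=-f_{11},\qquad\int_{t_1}^{t_2}\chi_2\,dF_2=f_{21}.$$
Put $\chi_3=0$ and $dF_d^a=(1+a\chi_d/\sqrt n)\,dF_d$ for $|a|\le\log n$.

Then $F^a\in\mathcal F_L$, and its first threshold is $t_1+a/\sqrt n+\tilde O(1/n)$. Moreover,
$$\theta_2(F^a)=\theta_2+\tilde O(1/n),\qquad\sigma(F^a)=\sigma+\tilde O(n^{-1/2}). \tag{E.1}$$
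Give $a$ the standard normal prior truncated to this range. Below, $\Pr$ and $E$ refer to the resulting joint law of $a$ and the data.

**Step 2: nearby triples with larger $\theta_2$.** Let $B$ be a real, even Schwartz function with $B(0)=1$ and Fourier transform supported in $\{1\le|\xi|\le2\}$. Take $\omega=M\sqrt{\log n}$, where $M$ is a large constant. For $0\le y\le\log n$ and $0\le\gamma\le\delta$, put
$$\lambda_d=\frac{yr_d}{\rho_d\sigma\sqrt n},\qquad m=-\frac{\sqrt n\,\lambda_1\theta_1(1-\theta_1)}{f_{11}} .$$
Writing $u=\sqrt n(x-t_1)-a-m$, define
$$\beta_a(x)=-\frac{\gamma\sigma\omega B'(\omega u)}{f_2(x)}\,1\{|u|\le n^{1/10}/2\}.$$
This function tends to zero uniformly and is supported in $I=(t_1-w,t_1+w]$. Its $F_2$-integral is zero because $B'$ is odd.

Let $E_1=(-\infty,t_1-w]$, $E_2=(t_1-w,t_2]$ and $E_3=(t_2,\infty)$. Define a triple $G^a$ by
$$dG_d^a\propto e^{\lambda_d1_{E_d}}\big(1+\beta_a1_{\{d=2\}}\big)\,dF_d^a .$$
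The exponential factor raises the $d$th TCF by $\lambda_d\theta_d(1-\theta_d)+\tilde O(w/\sqrt n)$. It moves the first threshold to $t_1+\{a+m+\tilde O(w)\}/\sqrt n$, essentially the centre of $\beta_a$. There, $\beta_a$ lowers the second distribution function by $\{\gamma\sigma+\tilde O(w)\}/\sqrt n$. Thus
$$\theta_2(G^a)=\theta_2+\frac{\sigma}{\sqrt n}\{y+\gamma+\tilde O(w)\}.$$
Put $y'=y+\gamma-n^{-3/8}$. Since $U$ is distribution-free, the event $\mathcal A=\{U<\theta_2+y'\sigma/\sqrt n\}$ has probability at most $\alpha$ under every $G^a$.

**Step 3: a testing inequality.** Let $N_d$ count the class-$d$ observations in $E_d$, and put
$$V=V_1+V_2+V_3,\qquad V_d=\frac{r_d\{N_d-n_dF_d(E_d)\}}{\rho_d\sigma\sqrt n}.$$
Since $r_1f_{11}=f_{21}$, the mean of $V$ under $F^a$ is $\tilde O(w)$. By Berry–Esseen, $V$ is standard normal up to $\tilde O(w)$ in Kolmogorov distance.

Expanding the normalizing constants shows that the likelihood ratio of $G^a$ to $F^a$ is
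$$\{1+\tilde O(w)\}\,e^{yV-y^2/2}\Lambda_a,\qquad\Lambda_a=\prod_i\{1+\beta_a(Y_{2i})\},$$
with a nonrandom error term. Let $R=E(\Lambda_a\mid\text{data})-1$. Averaging the level constraint over $a$ gives
$$E\{1_{\mathcal A}\,e^{yV-y^2/2}(1+R)\}\le\alpha+\tilde O(w).$$
Multiply by the bounded factor $e^{yz-y^2/2}$ and use $1_{\mathcal A}(1-s)\le(1-s)_+$. This yields
$$\Pr(\mathcal A)\le\alpha e^{yz-y^2/2}+E\big\{1-e^{y(V+z-y)}(1+R)\big\}_++\tilde O(w). \tag{E.2}$$
When $\gamma=0$ we have $R=0$, and a normal integral gives
$$\Pr(\mathcal A)\le\Phi(y-z)+\tilde O(w). \tag{E.3}$$

Now let $1\le y\le2$. The variable $V_3$ is independent of $(V_1,V_2,R)$. By Berry–Esseen, it may be replaced in (E.2) by a normal variable $V_3^*$, at a cost $O(n^{-1/2})$.

The function $\Psi(s)=E(1-se^{yV_3^*})_+$ has $\Psi$, $s\Psi'$ and $s^2\Psi''$ bounded. Treating $|R|\le1/2$ and $|R|>1/2$ separately gives
$$\Psi\{s(1+R)\}\le\Psi(s)+s\Psi'(s)R+CR^2 .$$
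Take $s=e^{y(V_1+V_2+z-y)}$. The linear term has expectation exactly zero, because the factor $1+\beta_a$ does not change the law of $(N_1,N_2)$. Hence
$$\Pr(\mathcal A)\le\Phi(y-z)+C\,ER^2+\tilde O(w),\qquad 1\le y\le2. \tag{E.4}$$

**Step 4: the perturbation is hard to detect.** The log-likelihood of $a$ is $aT_1-a^2T_2/2+\tilde O(n^{-1/2})$, where
$$T_1=n^{-1/2}\sum_{d,i}\chi_d(Y_{di}),\qquad T_2=n^{-1}\sum_{d,i}\chi_d(Y_{di})^2\le C .$$
Outside a negligible event, $|T_1|\le(\log n)/2$. The posterior $\Pi$ then has a bounded density. It is also within $\tilde O(n^{-1/2})$, in total variation, of a normal law whose variance is bounded below.

The Fourier transform of $B'$ vanishes on $(-1,1)$. So for large $M$, uniformly in $x$,
$$\Big|\int\beta_a(x)\,\Pi(da)\Big|\le C\gamma\omega\{e^{-c\omega^2}+\tilde O(n^{-1/2})\}=\tilde O(\gamma n^{-1/2}). \tag{E.5}$$

Let $N$ be the number of class-2 observations in $I$, and condition on all the data except their positions. The posterior does not depend on these positions, because $\chi_2=0$ on $I$. They are independent draws from $F_2$ restricted to $I$.

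With $\varrho(a,a')=\int\beta_a\beta_{a'}\,dF_2$, the conditional expectation of $R^2$ is therefore
$$\iint\Big[\Big\{1+\frac{\varrho(a,a')}{F_2(I)}\Big\}^N-1\Big]\Pi(da)\Pi(da'). \tag{E.6}$$
The rapid decrease of $B'$ gives
$$n|\varrho(a,a')|\le C\gamma^2\omega\sqrt n\,(1+\omega|a-a'|)^{-2}=o(1).$$
In particular, (E.6) has a bounded second moment, so negligible events can be discarded. We may thus assume $N\le2nF_2(I)$.

Since $\iint\varrho\,d\Pi\,d\Pi\ge0$, expression (E.6) is at most
$$2n\iint\varrho\,d\Pi\,d\Pi+Cn^2\iint\varrho^2\,d\Pi\,d\Pi .$$
The first term is $\tilde O(w\gamma^2)$ by (E.5). The second is at most $C\gamma^4\omega n$, because the posterior density is bounded. Since $n\delta^3\sqrt{\log n}=1$,
$$ER^2\le C\gamma(\gamma/\delta)^3+o(\delta). \tag{E.7}$$

**Step 5: conclusion.** Take $\gamma=c_0\delta$ with $c_0$ a small constant. On the range considered, $\Phi(y-z)\le\Phi(y'-z)-c\gamma$. So (E.4) and (E.7) give
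$$\Pr\Big(U\ge\theta_2+\frac{y'\sigma}{\sqrt n}\Big)\ge\Phi(z-y')+c_1\delta,\qquad \tfrac54\le y'\le\tfrac74,$$
for some $c_1>0$. For every other $y'\in[0,\log n-1]$, (E.3) gives the lower bound $\Phi(z-y')-O(n^{-3/8})$.

Integrating over $y'$, and using $n^{-3/8}\log n=o(\delta)$, we obtain
$$\frac{\sqrt n}{\sigma}E(U-\theta_2)_+\ge e_\alpha+\frac{c_1\delta}{2}-o(\delta).$$
The left side is an average over $a$, so the bound holds under some $F^a$. By (E.1), replacing $\theta_2$ and $\sigma$ by their values at $F^a$ changes the bound by $o(\delta)$. ∎
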